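# Underrelaxed Projections for Planar Tomography: Halving the Error in Polylogarithmically Many Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments show that strong underrelaxation speeds up projection algorithms for image reconstruction. We quantify this effect for consistent data. Suppose that $p$ views of $p$ rays are taken in a stable planar geometry, such as the fan-beam geometry, and that the image has $n\times n$ pixels, with $p/n$ above a fixed constant. We prove that cycles in which the relaxation parameter is doubled after each sweep halve the error in $O(\log^{5/2}p)$ sweeps, for every order of the views. Underrelaxed entropy projections attain this rate asymptotically on positive images with bounded contrast and bounded variation along rows and columns. For polynomial images on a disk, with equally spaced parallel views in their natural order, we find the exact order of the number of sweeps. It is $p$ without relaxation, $\sqrt p$ with the best constant parameter, and $\log^2p$ with the best choice of one parameter per sweep. A weighted version of this model needs only $O(\log p)$ sweeps, which is optimal even among parameters that change from view to view.

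**Key Words.** image reconstruction, projection algorithms, Bregman functions, underrelaxation, rate of convergence.

## 1 Introduction

Fully discretized image reconstruction is a *convex feasibility problem* in which each measured ray confines the image to a hyperplane. The *algebraic reconstruction technique* (ART) of Gordon, Bender and Herman [3] projects onto these hyperplanes in turn. The rays come in groups, called *views*, one for each position of the scanner. A pass through all views is a *sweep*, and the number of sweeps measures the cost.

Let $P^f_C$ be the projection onto a closed convex set $C$ with respect to the *Bregman distance* $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. Censor and Herman [1] defined the *underrelaxed Bregman projection* with parameter $\mu\in[0,1]$ by

$$\nabla f(P^f_{C,\mu}(x))=(1-\mu)\nabla f(x)+\mu\nabla f(P^f_C(x)),\tag{1}$$

and proved convergence of the resulting block-iterative algorithms. Their theorem gives no reason to prefer one parameter to another, but their experiment does. After 16 sweeps of ART on consistent data, the parameter $0.01$ produced a far better image than the parameter $1$. They had no comparable evidence for non-orthogonal projections.

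The influence of relaxation and ordering has been studied experimentally, see, e.g., Herman and Meyer [6] and Tanaka and Kudo [16]. The closest theoretical work is that of Hamaker and Solmon [4], who reduced ART on a disk to finite-dimensional invariant subspaces. Using this reduction, Natterer [11, Section V.4] observed numerically that, in the natural order of the views, small parameters favor coarse features and large parameters favor fine ones. Hansen and Hochstenbach [5] give a recent spectral study.

For general systems, Mandel [10] showed that strong underrelaxation improves the rate estimate for cyclic projections. Oswald and Zhou [12] bounded the number of sweeps, for a tuned constant parameter, by the condition number of the normal matrix times a logarithm. For the unrelaxed method see Yu and Diakonikolas [19], and for Bregman projections with greedy or random control see Kostic and Salzo [8]. In the disk model with $p$ views the condition number is $p$, so the bound of [12] is $O(p\log p)$. Choosing views at random, as in Strohmer and Vershynin [14], halves the error there in a bounded number of sweeps on average. Our subject is what relaxation alone can do when the order is prescribed.

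This leads to three questions. (i) Which constant parameter is best, and how much does it gain? (ii) Can changing parameters gain substantially more, also for pixel images and fan-beam data? (iii) Do non-orthogonal Bregman projections share the gain?

We answer them with a schedule that starts from very strong underrelaxation and doubles the parameter after each sweep. For sufficiently sampled pixel images in a stable planar geometry it halves the error in $O(\log^{5/2}p)$ sweeps, in any order of the views. For entropy projections the same rate holds asymptotically, under conditions on the image that allow sharp edges. In the disk model, with the natural order, we prove matching upper and lower bounds:

| Relaxation | Sweeps needed to halve every error |
|---|---|
| none | $\Theta(p)$ |
| best constant parameter | $\Theta(\sqrt p)$ |
| best choice of one parameter per sweep | $\Theta(\log^2p)$ |
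| best choice of one parameter per sweep, or per view, in a weighted image space and distance | $\Theta(\log p)$ |

In the unweighted model, the constant parameter that minimizes the spectral radius is asymptotic to $\pi/\sqrt p$. This is an analogue for ART of Young's formula [18] for successive overrelaxation. All results concern consistent planar data, so they do not cover the three-dimensional cone-beam geometry of the experiment in [1]. The lower bounds are proved for the disk model only.

Geometric cycles of parameters go back to Peaceman and Rachford [13], and our summation over scales is modeled on multilevel theory, see Xu [17]. Here the algorithm uses no coarse grids or filters, since the relaxation parameter itself selects the scale.

Section 2 describes the scheme and Section 3 proves a general rate theorem for it. Section 4 applies the theorem to pixel images, and Section 5 treats entropy projections. Section 6 contains the sharp results for the disk. The facts that we need about Radon transforms are collected in an Appendix (Section 7).

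## 2 An Algorithmic Scheme With Doubling Relaxation Parameters

Let $X$ be a finite-dimensional Euclidean space and $x^*\in X$ the unknown image. There are $p\ge2$ views with $p$ rays each. Ray $i$ of view $j$, where $0\le i,j<p$, defines the set

$$C_{ji}=\{x\in X\mid\langle a_{ji},x\rangle=\langle a_{ji},x^*\rangle\}.$$

Put $A_jx=(\langle a_{ji},x\rangle)_i$ and $Ax=(A_jx)_j$. We scale the system so that $\|A_j\|\le1$ for all $j$, and we skip rays with $a_{ji}=0$.

A *sweep with parameter* $\lambda\in[0,1]$ goes through the views in some order, and through the rays of each view in some order. At each ray it applies (1) with $C=C_{ji}$ and $\mu=\lambda\|a_{ji}\|^2\in[0,1]$. For $f(x)=\frac12\|x\|^2$ this is ART, with additional underrelaxation of rows whose norm is less than one. Set

$$L=\lfloor\log_2p\rfloor+1,\qquad\gamma_s=2^{-s}p\quad(0\le s<L).$$

**Definition 1** *A cycle with damping $\tau\ge1$ consists of $L$ successive sweeps with the parameters*

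$$\lambda_s=\frac1{\tau\gamma_s}=\frac{2^s}{\tau p},\qquad s=0,1,\dots,L-1.\tag{2}$$

The algorithm repeats this cycle. We write $u\lesssim v$ if $u$ is at most a constant times $v$, and $u\asymp v$ if $u\lesssim v\lesssim u$. These constants never depend on $p$ or on the dimension of $X$.

## 3 A Convergence Rate Theorem

A *filter* is a map $\Lambda(g_j)_j=(\Lambda^{(j)}g_j)_j$, where each $\Lambda^{(j)}$ is a linear map of norm at most one from $R^p$ into a Hilbert space. Thus a filter acts on each view separately. Filters appear only in the analysis.

**Condition 2** *The function $f$ is twice continuously differentiable on $X$, with positive definite Hessian. There are constants $\kappa,\Gamma,\beta$ and filters $\Lambda_0,\dots,\Lambda_{L-1}$ such that, for every $x\in X$ and $M=(\nabla^2f(x))^{-1}$:*

*(i) $I\le M\le\kappa I$;*

*(ii) $\|u\|^2\le\Gamma\sum_s\gamma_s^{-1}\|\Lambda_sAu\|^2$ for all $u\in X$;*

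*(iii) $\|\Lambda_sAMA^*\|\le\beta\gamma_s$ for all $s$.*

Part (ii) expresses stable recovery of the image from filtered data. Part (iii) expresses that backprojection followed by projection is smoothing.

We need two lemmas. The first is the dyadic argument of Rademacher and Menshov, whose matrix form underlies the logarithmic bounds in [12].

**Lemma 3** *Let $B_0,\dots,B_{p-1}$ be linear maps from $X$ into Hilbert spaces. Let $u_0,\dots,u_p\in X$ satisfy $\sum_j\|B_j(u_l-u_k)\|^2\le\sum_{k\le i<l}\epsilon_i^2$ whenever $k<l$. Then*

$$\sum_j\|B_j(u_j-u_0)\|^2\le L^2\sum_i\epsilon_i^2.$$

**Proof.** The binary expansion of $j$ writes $u_j-u_0$ as a sum of increments over dyadic intervals, at most one of each length $2^t$, $0\le t<L$. Intervals of equal length are disjoint. Hence the terms of a fixed length, after applying $B_j$, have squared norms whose sum over $j$ is at most $\sum_i\epsilon_i^2$. Now use the triangle inequality over the $L$ lengths. ■

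**Lemma 4** *Let $Q_s$ be seminorms, $e^s$ vectors and $\rho_s\ge0$ numbers, for $0\le s<L$. Suppose that*

$$Q_s(e^s)\le b_1\gamma_s^{-1/2}\rho_s,\qquad Q_s(e^{t+1}-e^t)\le b_2\lambda_t\gamma_s^{1/2}\rho_t\quad(t<s),\tag{3}$$

*with $\lambda_s$ as in (2). Then $\sum_sQ_s(e^0)^2\le\tau(b_1+3b_2/\tau)^2\sum_s\lambda_s\rho_s^2$.*

**Proof.** Put $\epsilon_s=\lambda_s^{1/2}\rho_s$. By (2) and (3),

$$Q_s(e^0)\le b_1\tau^{1/2}\epsilon_s+b_2\tau^{-1/2}\sum_{t<s}2^{(t-s)/2}\epsilon_t.$$

Take the $\ell^2$ norm in $s$ and use $\sum_{k\ge1}2^{-k/2}<3$. ■

**Theorem 5** *Assume Condition 2 and let $\tau\ge L$. If a cycle with damping $\tau$ takes $x$ to $x'$, then*

$$D_f(x^*,x')\le\left(1-\frac1{9\,\Gamma\tau(\kappa+\beta L/\tau)^2}\right)D_f(x^*,x).\tag{4}$$

*The order of the views, and of the rays within each view, is arbitrary and may change between sweeps.*

**Proof.** The operators $M$ are the Hessians of the conjugate function $f^*$. Therefore, for any $z,z'\in X$,

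$$z-z'=\bar M(\nabla f(z)-\nabla f(z')),\tag{5}$$

where $\bar M$ is an average of such operators and so also satisfies (i) and (iii). From (i) we further have

$$\tfrac12\|\nabla f(z)-\nabla f(z')\|^2\le D_f(z,z')\le\tfrac12\|z-z'\|^2.\tag{6}$$

Consider one step, from $z$ to $z^+$, with row $a$ and hyperplane $C$. There is a real $r$ with $\nabla f(P_C^fz)=\nabla f(z)-ra/\|a\|^2$. By (1) and (5),

$$\nabla f(z^+)=\nabla f(z)-\lambda ra,\qquad|\langle a,z-x^*\rangle|=|\langle a,z-P^f_Cz\rangle|\le\kappa|r|.\tag{7}$$

The distance $D_f(x^*,z)$ is a convex function of $\nabla f(z)$, and $D_f(x^*,z)=D_f(x^*,P_C^fz)+D_f(P_C^fz,z)$. As in [1, (32)–(33)], it follows that

$$D_f(x^*,z)-D_f(x^*,z^+)\ge\lambda\|a\|^2D_f(P^f_Cz,z)\ge\tfrac12\lambda r^2.\tag{8}$$

Now consider sweep $t$ of the cycle, and number views and rays in the order of their use. Let $r_j\in R^p$ list the coefficients $r$ of view $j$, with zeros for skipped rays, and put $\rho_t^2=\sum_j\|r_j\|^2$. Let $z_j$ be the iterate before view $j$, and $z_p$ the last iterate.

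Within view $j$ we apply Lemma 3 to the maps $\langle a_{ji},\cdot\rangle$. Its hypothesis follows from (5), (7) and $\|A_j\bar MA_j^*\|\le\kappa$. Together with the inequality in (7), this gives

$$\|A_j(z_j-x^*)\|\le\kappa(1+\lambda_tL)\|r_j\|\le2\kappa\|r_j\|.\tag{9}$$

Across views, (5), (7) and (iii) give, for all $s$ and $k<l$,

$$\|\Lambda_sA(z_l-z_k)\|^2\le(\beta\gamma_s\lambda_t)^2\sum_{k\le j<l}\|r_j\|^2.\tag{10}$$

Let $e^t=z_0-x^*$ be the error at the start of sweep $t$, and put $Q_s(u)=\gamma_s^{-1/2}\|\Lambda_sAu\|$. With $k=0$ and $l=p$, (10) is the second inequality of (3), with $b_2=\beta$.

For the first inequality take $t=s$ and write $A_je^s=A_j(z_j-x^*)-A_j(z_j-z_0)$. Apply $\Lambda_s^{(j)}$, and estimate the first term by (9) and the second by (10) and Lemma 3. We obtain

$$\|\Lambda_sAe^s\|\le(2\kappa+\beta L/\tau)\rho_s,$$

so $b_1=2\kappa+\beta L/\tau$ is admissible. Since $L\ge2$, Lemma 4 and (ii) yield

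$$\|x-x^*\|^2\le9\,\Gamma\tau(\kappa+\beta L/\tau)^2\sum_s\lambda_s\rho_s^2.$$

By (8), the cycle decreases $D_f(x^*,\cdot)$ by at least $\frac12\sum_s\lambda_s\rho_s^2$. Now (4) follows from (6). ■

## 4 Pixel Images in Planar Scanning Geometries

Let the field of view be a closed square $\Omega\subset R^2$. Let the scanner position $t$ and the detector coordinate $y$ range over $\mathbb T=R/Z$. The data of an image $u$ are

$$\mathcal Ru(t,y)=\int\psi(\xi,t)\,u(\xi)\,\delta(y-\varphi(\xi,t))\,d\xi.\tag{11}$$

We denote the norm of the Sobolev space $H^q$, on $R^2$ or $\mathbb T^2$, by $\|\cdot\|_{(q)}$.

**Condition 6** *The amplitude $\psi$ is real, smooth and compactly supported. Near its support, $\varphi$ is smooth, takes values in $(0,1)$ and satisfies $\det(\nabla_\xi\varphi,\nabla_\xi\partial_t\varphi)\ne0$. Moreover, the geometry is stable:*

$$\|u\|\lesssim\|\mathcal Ru\|_{(1/2)}\quad\text{for all }u\in L^2(\Omega).\tag{12}$$

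Parallel-beam and fan-beam scans over a full turn satisfy this condition, see Section 7. Since $\nabla_\xi\varphi\ne0$, the maps $u\mapsto\mathcal Ru(t,\cdot)$ are uniformly bounded on $L^2$. We scale $\psi$ so that their norms are at most one.

Let $X\subset L^2(\Omega)$ consist of the functions that are constant on each of $n\times n$ equal square pixels. Divide $\mathbb T^2$ into $p\times p$ equal cells, one for each measurement, and let $E$ average over the cells. We take

$$A=\sqrt p\,E\mathcal R|_X,$$

in the orthonormal basis formed by the normalized indicators of the cells. View $j$ consists of the cells with $j/p\le t<(j+1)/p$. Then $\|A_j\|\le1$.

**Theorem 7** *Assume Condition 6. There is a constant $c_0\ge1$, depending only on $\mathcal R$ and $\Omega$, such that the following holds whenever $p\ge c_0n$. Let $w\in X$ satisfy $1\le w\le\kappa$ and have total variation at most $V$ along every row and every column of pixels. Let $f(x)=\frac12\int_\Omega x^2/w$. Then every cycle with damping $\tau=L^{3/2}$, in any order of the views, satisfies*

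$$D_f(x^*,x')\le(1-cL^{-3/2})D_f(x^*,x),$$

*where $c>0$ depends only on $\mathcal R,\Omega,\kappa$ and $V$. In particular, for $w=1$, the algorithm halves the error in $O(\log^{5/2}p)$ sweeps.*

**Proof.** By Theorem 5 it suffices to verify Condition 2 with $\Gamma\lesssim1$ and $\beta\lesssim\sqrt L$. The operator $M$ is multiplication by $w$, so (i) holds.

Write $\hat g(k,\eta)$ for Fourier coefficients on $\mathbb T^2$, with $\eta$ dual to $y$. Let $\Lambda_s$ retain the frequencies with

$$2^s\le1+|\eta|<2^{s+1}\quad\text{and}\quad|\eta|\le p/2.$$

This operation acts in $y$ alone, so it is a filter.

Let $h$ be the pixel width and extend the grid to the plane. Let $S_z$ be translation by $z$ along either coordinate axis. Every function $u\in L^2(R^2)$ that is constant on pixels satisfies

$$\|S_zu-u\|^2=(z/h)\|S_hu-u\|^2\qquad(0\le z\le h).\tag{13}$$

Hence $\|S_zu-u\|^2\lesssim\min\{1,n|z|\}\|u\|^2$ for all $z$. The description of Sobolev norms by differences then gives $\|u\|_{(1/4)}\lesssim n^{1/4}\|u\|$.

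*Verification of (ii).* Let $u\in X$ and $g=\mathcal Ru$. Differentiating (11) gives $\partial_tg=-\partial_yg_1+g_2$, where $g_1$ and $g_2$ are the transforms of $u$ with amplitudes $\psi\partial_t\varphi$ and $\partial_t\psi$. At frequencies with $|k|>T(1+|\eta|)$ we therefore have $|\hat g|\le(|\hat g_1|+|\hat g_2|)/T$. By Theorem 10 of the Appendix, these frequencies contribute $O(\|u\|/T)$ to $\|g\|_{(1/2)}$. For a large fixed $T$ this is absorbed by the left side of (12). Thus

$$\|u\|^2\lesssim\sum_{k,\eta}(1+|\eta|)|\hat g(k,\eta)|^2\lesssim\sum_s2^s\|\Lambda_sEg\|^2+p\|g-Eg\|^2+p^{-1/2}\|g\|_{(3/4)}^2,$$

where the last term accounts for $|\eta|>p/2$.

Poincaré's inequality and interpolation give $\|g-Eg\|\lesssim p^{-3/4}\|g\|_{(3/4)}$. Also $\|g\|_{(3/4)}\lesssim\|u\|_{(1/4)}\lesssim n^{1/4}\|u\|$. So the last two terms are $O((n/p)^{1/2}\|u\|^2)$, and they are absorbed if $c_0$ is large. Since $2^s\|\Lambda_sEg\|^2=\gamma_s^{-1}\|\Lambda_sAu\|^2$, this proves (ii).

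*Verification of (iii).* Let $g$ be a data vector of norm one and put $v=\mathcal R^*g$. By Theorem 10 and duality, $\|v\|_{(1/2)}\lesssim1$. Let $\bar v$ be the pixelwise average of $v$ on the whole plane, extend $w$ by zero, and put $u=w\bar v$. Then $AMA^*g=pE\mathcal Ru$. We claim that

$$\|S_zu-u\|^2\lesssim L|z|.\tag{14}$$

We have $\|S_zu-u\|\le\kappa\|S_z\bar v-\bar v\|+\|(S_zw-w)\bar v\|$. If $z$ is a multiple of $h$, then $S_z$ commutes with averaging, so $\|S_z\bar v-\bar v\|^2\le\|S_zv-v\|^2\lesssim|z|$. By (13) the bound $O(|z|)$ extends to all $z$.

For the second term, suppose that the translation is horizontal. On each horizontal line,

$$\int|S_zw-w|^2\,d\xi_1\le\kappa(V+2\kappa)|z|.$$

Averaging over an interval of length $h$ is a functional on $H^{1/2}(R)$. Its squared norm is at most a constant times

$$\int\frac{\min\{1,(h\eta)^{-2}\}}{1+|\eta|}\,d\eta\lesssim L.$$

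Applying this on each line and averaging over each row of pixels gives $\int\sup_{\xi_1}|\bar v|^2\,d\xi_2\lesssim L\|v\|_{(1/2)}^2$. The vertical case is the same, and (14) follows.

Put $\epsilon=2^{-s}$. Let $u''$ be a mollification of $u$ at scale $\epsilon$, and let $u'=u-u''$. By (14) and $\|u\|\lesssim1$,

$$\|u'\|+\epsilon\|u''\|_{(1)}\lesssim\sqrt{\epsilon L}.$$

The operator $E$ commutes with translation by $1/p$ in $y$, so it preserves the classes of $\eta$ modulo $p$. If $|\eta|\le p/2$, every member of the class of $\eta$ has modulus at least $|\eta|$. Hence $\|\Lambda_sEF\|\lesssim\epsilon^q\|F\|_{(q)}$ for each fixed $q\ge0$. By Theorem 10,

$$\|\Lambda_sE\mathcal Ru\|\lesssim\epsilon^{1/2}\|u'\|+\epsilon^{3/2}\|u''\|_{(1)}\lesssim\epsilon\sqrt L.$$

Multiplying by $p$ gives (iii) with $\beta\lesssim\sqrt L$. ■

## 5 An Example: Underrelaxed Entropy Projections

For $f(x)=\int_\Omega x\log x$, the step (1) for a row $a$ is multiplicative:

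$$x^+=x\,e^{\mu\theta a},\qquad\text{where }\langle a,xe^{\theta a}\rangle=\langle a,x^*\rangle,\tag{15}$$

see [1, Section 5]. The hypothesis below allows discontinuous images. For example, it holds uniformly in $n$ for the pixel averages of a fixed phantom made of finitely many ellipses and bounded away from zero on $\Omega$.

**Corollary 8** *Assume Condition 6 and $p\ge c_0n$. Let $x^*>0$, and suppose that $w=x^*/\min x^*$ satisfies the hypotheses of Theorem 7. Start from any positive image, and let $x^k$ be the result of $k$ cycles of entropy projections with $\tau=L^{3/2}$. Then $x^k\to x^*$ and, with the constant $c$ of Theorem 7,*

$$D_f(x^*,x^{k+1})\le\bigl(1-cL^{-3/2}+o(1)\bigr)D_f(x^*,x^k)\qquad(k\to\infty).$$

**Proof.** The entropy is both a Bregman and a Legendre function. For such functions, [1, Theorem 6] gives convergence to a feasible point when the parameters are bounded away from zero and every set is used infinitely often. By Condition 2(ii), verified above, the only feasible point is $x^*$.

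Put $e=x-x^*$. The implicit function theorem applied to (15) gives

$$x^+-x^*=e-\mu\frac{\langle a,e\rangle}{\langle a,wa\rangle}\,wa+O(\|e\|^2).$$

The linear part is the step for the quadratic function of Theorem 7. A cycle has finitely many steps and finitely many possible orders. Since $D_f(x^*,x)=(1+o(1))\frac12\int e^2/x^*$, the assertion follows from that theorem. ■

## 6 On the Best Possible Use of Underrelaxation Parameters

We turn to the disk model. Let $\alpha\in\{0,-\frac14\}$ and $w(\xi)=(1-|\xi|^2)^\alpha$ on the unit disk. The images are $x=wu$, where $u$ is a polynomial of degree less than $p$. We use $\|x\|^2=\int x^2/w$ and $f(x)=\frac12\|x\|^2$. Thus $\alpha=0$ gives ordinary ART, while $\alpha=-\frac14$ gives Bregman projections that are oblique in $L^2$.

View $j$ consists of the integrals over the lines $\langle\xi,\theta_j\rangle=y_i$. Here $\theta_j=(\cos\frac{\pi j}p,\sin\frac{\pi j}p)$, and the $y_i$ are the $p$ zeros of the Gegenbauer polynomial $C_p^{\alpha+1}$. Rows are normalized, so $\mu=\lambda$. The *natural order* is $j=0,1,\dots,p-1$.

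For a given sequence of parameters, let $K$ be the least number of sweeps after which $\|x-x^*\|$ is at most half its initial value, for every starting point. Constants in this section are absolute.

**Theorem 9** *Let the views be taken in the natural order.*

*(i) For $\alpha=0$ and a constant parameter $\lambda\in(0,1]$,*

$$K\asymp\lambda p+1/\lambda.$$

*As $p\to\infty$, the least spectral radius of a sweep is $1-(\pi+o(1))/\sqrt p$, and every minimizing parameter is $(\pi+o(1))/\sqrt p$.*

*(ii) For $\alpha=0$, cycles with $\tau=L$ give $K\lesssim L^2$. Every choice of one parameter in $[0,1]$ per sweep gives $K\gtrsim L^2$.*

*(iii) For $\alpha=-\frac14$, cycles with $\tau=1$ give $K\lesssim L$. For both values of $\alpha$ we have $K\gtrsim L$, even if each visit to a view has its own parameter in $[0,1]$.*

We first fix the notation for the proof. By Proposition 12 of the Appendix, view $j$ multiplies the error by $I-\lambda P_j$, where $P_j$ is an orthogonal projection. The complexified space splits orthogonally into invariant subspaces $X_N\cong\mathbb C^N$, $1\le N\le p$. On $X_N$, the operator $P_j$ projects onto the unit vector

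$$v_j=(\sqrt{\sigma_k}\,\omega^{-jk})_{0\le k<N},\qquad\omega=e^{2\pi\mathrm i/p},$$

with $\sigma_k$ given by (26). Consequently $A^*A=\sum_jP_j=\operatorname{diag}(p\sigma_k)$ on $X_N$. For $\alpha=0$ we have $\sigma_k=1/N$.

Let $W_\lambda$ be the error operator of a sweep. For an initial error $e\in X_N$, let $r_j$ be the inner product of the error before view $j$ with $v_j$. Then

$$\langle e,v_j\rangle=r_j+\lambda\sum_{i<j}\langle v_i,v_j\rangle r_i,\tag{16}$$

$$e-W_\lambda e=\lambda\sum_jr_jv_j,\qquad\|e\|^2-\|W_\lambda e\|^2=\lambda(2-\lambda)\|r\|^2.\tag{17}$$

With $U=\operatorname{diag}(\omega^k)$ we have $W_\lambda=T^p$, where $T=U(I-\lambda P_0)$. Let $\alpha=0$ and $\lambda>0$. No eigenvector of $U$ is orthogonal to $v_0$, so all eigenvalues $\zeta$ of $T$ satisfy $|\zeta|<1$. Solving $Tz=\zeta z$ shows that the eigenpairs are given, up to scaling of $z$, by

$$z_k=\frac{\omega^k}{\omega^k-\zeta},\qquad\sum_kz_k=\frac N\lambda.\tag{18}$$

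Computing $\|z\|^2-\|Tz\|^2$ gives

$$(1-|\zeta|^2)\|z\|^2=(2-\lambda)N/\lambda.\tag{19}$$

Finally, $|\omega^k-1|\ge4|k|_p/p$, where $|k|_p$ is the distance from $k$ to $pZ$.

**Proof of (i).** On $X_N$ put $\gamma=p/N\ge1$. The strictly triangular matrix in (16) has squared Frobenius norm at most $\frac12N\gamma^2=\frac12p\gamma$. Hence $\gamma\|e\|^2\le(2+\lambda^2p\gamma)\|r\|^2$. By (17),

$$\|W_\lambda\|^2\le1-(2/\lambda+\lambda p)^{-1},$$

which gives the upper bound for $K$.

Let $\varrho(\lambda)$ be the spectral radius of $W_\lambda$ on $X$. On $X_p$ the $v_j$ are orthonormal, so $\varrho(\lambda)\ge1-\lambda$. On $X_2$ the eigenvalues of $T$ are $e^{\mathrm i\pi/p}$ times the roots of

$$(\zeta-1)(\zeta-1+\lambda)+(2-\lambda)(1-\cos(\pi/p))\zeta.$$

Suppose $\lambda p\ge2\pi$, and let $\delta$ be the smaller solution of $\delta(\lambda-\delta)=\pi^2/p^2$. The polynomial is nonpositive at $1-\delta$ and positive at $1$. So $\varrho(\lambda)\ge(1-\delta)^p\ge1-p\delta$. We have shown that

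$$1-\varrho(\lambda)\le\lambda,\qquad1-\varrho(\lambda)\le\frac{2\pi^2}{\lambda p+\sqrt{(\lambda p)^2-4\pi^2}}\quad\text{if }\lambda p\ge2\pi.\tag{20}$$

Since $\varrho^K\le\frac12$ implies $K(1-\varrho)\ge\frac12$, this gives the lower bound for $K$.

In view of (20), the remaining assertions follow if $1-\varrho(\pi/\sqrt p)\ge(\pi-o(1))/\sqrt p$. Suppose that this fails. Then, for $\lambda=\pi/\sqrt p$ and some fixed $\epsilon>0$, there is a sequence $p\to\infty$ with eigenvalues satisfying $1-|\zeta|^2\le(2\pi-\epsilon)p^{-3/2}$. Put $\tilde z=2\pi z/p$. By (18) and (19), for some fixed $\epsilon'>0$ and large $p$,

$$\sum_k\tilde z_k=2N/\sqrt p,\qquad\|\tilde z\|^2\ge(4+\epsilon')N.\tag{21}$$

Choose $l<N$ with $\omega^l$ nearest to $\zeta$. For $k\ne l$ we have $|\omega^k-\zeta|\ge\frac12|\omega^k-\omega^l|$, so $|\tilde z_k|\le\pi/|k-l|_p$. The equation in (21) then gives $|\tilde z_l|\le2\sqrt N+O(\log N)$. The inequality in (21) now forces $N$ to be bounded, and we may assume that $N$ is fixed.

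Then $\|\tilde z\|\asymp1$, so $\zeta=e^{2\pi\mathrm it/p}$ with $t$ bounded, bounded away from $0,\dots,N-1$, and with $\operatorname{Im}t\to0$. A limit point $t$ is real and satisfies

$$\sum_{k<N}(k-t)^{-1}=0,\qquad\sum_{k<N}(k-t)^{-2}>4N.\tag{22}$$

There must be indices $k$ on both sides of $t$, so $N\ge2$. On one side the moduli of the terms $(k-t)^{-1}$ are at most $2,\frac23,\frac25,\dots$, and there are at most $N-1$ of them. The moduli on the other side have the same sum. So the second sum in (22) is at most

$$m_N^2+\sum_{k=1}^{N-1}\frac4{(2k-1)^2},\qquad\text{where }m_N=\sum_{k=1}^{N-1}\frac2{2k-1}.$$

This expression equals $8$ for $N=2$. From $N$ to $N+1$ it increases by $4m_{N+1}/(2N-1)\le4$. It is therefore at most $4N$, contradicting (22). ■

**Proof of (ii).** Let $\Pi_s$ project onto the sum of the $X_N$ with $2^s\le N<2^{s+1}$, and put $\Lambda_s^{(j)}=A_j\Pi_sA_j^*$. Since $\Pi_s$ commutes with $P_j=A_j^*A_j$, we have $\Lambda_sA=A\Pi_s$. Condition 2 holds with $\kappa=\beta=1$ and $\Gamma=2$. By Theorem 5, a cycle multiplies the squared error by at most $1-1/(72L)$. This proves the upper bound.

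For the lower bound we may assume that $p$ is large. Let $\sqrt p\le N\le p/4$. We construct a vector in $X_N$ that is almost an eigenvector of all the operators $W_\lambda$ at once.

Write $\zeta=1-\epsilon$ in the formula for $z_k$ in (18), so that $z_0=1/\epsilon$, and put $F(\epsilon)=\sum_{k=1}^{N-1}z_k$. On the disk $|\epsilon|\le1/p$ we have $|z_k|\le p/(3k)$ for $k\ge1$, and hence $|F'|\le p^2$. Moreover,

$$-\operatorname{Im}F(0)=\frac12\sum_{k=1}^{N-1}\cot\frac{\pi k}p\ge\frac p8\log N.$$

Thus $|\operatorname{Im}F|\gtrsim pL$ on the whole disk. For real $b\ge0$, the function $\Phi_b=1/(b-F)$ therefore satisfies

$$|\Phi_b|\lesssim\frac1{pL},\qquad|\Phi_b'|\lesssim\frac1{L^2},\qquad|\Phi_b-\Phi_0|\lesssim\frac b{p^2L^2}.$$

It is a contraction of the disk into itself. Its fixed point $\epsilon_b\neq0$ obeys $|\epsilon_b|\lesssim1/(pL)$ and $|\epsilon_b-\epsilon_0|\lesssim b/(pL)^2$.

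Let $u_b$ be the vector $\epsilon z$ at $\epsilon=\epsilon_b$. Its entry with index $0$ is $1$, and for $k\ge1$ the derivative of $\epsilon z_k$ is $O(p/k)$. Hence

$$\|u_b\|\asymp1,\qquad\|u_b-u_0\|\lesssim b/(pL^2).$$

For $b=N/\lambda$, the fixed point equation is the second equation of (18). So $u_b$ is an eigenvector of $W_\lambda$ with eigenvalue $\zeta^p$. By (19),

$$1-|\zeta|^p\le2pb|\epsilon_b|^2\lesssim b/(pL^2).$$

Put $u=u_0/\|u_0\|$. As $W_\lambda$ is nonexpansive, $W_\lambda u$ lies within $O(N/(\lambda pL^2))$ of a unimodular multiple of $u$.

For small $\lambda$ we use instead (17), which gives

$$\|u-W_\lambda u\|^2\le\lambda^2\frac pN\|r\|^2\le\frac{\lambda p}N(1-\|W_\lambda u\|^2)\le\frac{2\lambda p}N\|u-W_\lambda u\|.$$

The two estimates together show that, for all $\lambda\in[0,1]$,

$$\min_{|\vartheta|=1}\|W_\lambda u-\vartheta u\|\lesssim\frac1L\min\left\{\frac{\lambda pL}N,\frac N{\lambda pL}\right\}.\tag{23}$$

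Suppose that $K$ sweeps halve every error. By telescoping, the $K$ left sides of (23) add up to at least $\frac12$, for each $N$. Sum over the powers of two $N\in[\sqrt p,p/4]$, whose number is $\asymp L$. For a fixed $\lambda$, the minima on the right of (23) sum to at most $4$. Hence $L\lesssim K/L$. ■

**Proof of (iii).** We begin with the upper bound and work in one $X_N$. Put $d_k=\min\{k+1,N-k\}$. For $\alpha=-\frac14$, formula (26) gives

$$\sigma_k\asymp N^{-3/4}d_k^{-1/4},\qquad|\sigma_{k+1}-\sigma_k|\lesssim\sigma_k/d_k.\tag{24}$$

In particular $1\lesssim p\sigma_k\le p$. Let $J_s=\{k\mid\gamma_s/2<p\sigma_k\le\gamma_s\}$, and add any remaining indices to $J_{L-1}$. Then $p\sigma_k\asymp\gamma_s$ on $J_s$. Let $Q_s(e)$ be the norm of the restriction of $e$ to $J_s$.

We verify (3) with absolute constants, where $\rho_s$ is the norm of $r$ in sweep $s$. Lemma 4 and (17) then show that one cycle reduces the error by an absolute factor less than one.

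Put $\hat r_k=\sum_jr_j\omega^{-jk}$ and $\tilde r_k=\sum_j(p-1-j)r_j\omega^{-jk}$. Then $\|\hat r\|\le p^{1/2}\|r\|$ and $\|\tilde r\|\le p^{3/2}\|r\|$. A sweep changes coordinate $k$ by $-\lambda\sqrt{\sigma_k}\,\hat r_k$, so the second inequality of (3) holds with $b_2=1$.

For the first inequality, let $\lambda=1/\gamma_s$. Put $B_{kl}=(1-\omega^{l-k})^{-1}$ for $l\ne k$, and $B_{kk}=0$. Multiplying (16) by $\omega^{-jk}$ and summing the geometric series in $j$ gives

$$p\sqrt{\sigma_k}\,e_k=(1+\lambda h_k)\hat r_k+\lambda\sigma_k\tilde r_k-\lambda\sum_lB_{kl}\sigma_l\hat r_l,\tag{25}$$

where $h_k=\sum_{l\ne k}\sigma_l(B_{kl}-1)$. It suffices to show that each term on the right has norm $O(\sqrt p\,\|r\|)$ on $J_s$. For the middle term this is immediate.

Call $l$ *far* from $k$ if $|l-k|\ge d_k/2$. In that case $d_k+d_l\le5|l-k|$ and $d_k+d_l\le2(p-|l-k|)$, so $|B_{kl}|\lesssim p/(d_k+d_l)$. By (24),

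$$\sum_{l\text{ far}}\sigma_l|B_{kl}|\lesssim p\sigma_k\sum_{d\ge1}\frac{(d_k/d)^{1/4}}{d_k+d}\lesssim p\sigma_k.$$

The other indices come in pairs $k\pm t$, with $0<t<d_k/2$. Since $B_{k,k+t}+B_{k,k-t}=1$, such a pair contributes to $\sum_l\sigma_lB_{kl}$ the amount

$$\sigma_{k-t}+(\sigma_{k+t}-\sigma_{k-t})B_{k,k+t}=\sigma_{k-t}+O(p\sigma_k/d_k).$$

Thus $|h_k|\lesssim1+p\sigma_k\lesssim\gamma_s$ on $J_s$, which settles the first term.

For the last term, note that $B$ is a submatrix of a $p\times p$ circulant with eigenvalues $\frac{p-1}2-m$, $0\le m<p$. So $\|B\|\le p/2$. Assume that $J_s$ is nonempty and let $d=\min_{k\in J_s}d_k$. By (24), $d_k\asymp d$ on $J_s$, and $|J_s|\lesssim d$. Columns with $d_l>d/2$ have $\lambda\sigma_l\lesssim1/p$, so they form a matrix of norm $O(1)$. The remaining columns are far from every $k\in J_s$. They form a matrix whose squared Frobenius norm is at most a constant times

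$$d\cdot d^{-2}\sum_{1\le t\le d}(d/t)^{1/2}\lesssim1.$$

This completes the upper bound.

For the lower bound, let $\lambda^{(m)}\in[0,1]$, $0\le m<Kp$, be the parameters of the successive visits. Let $Z_m$ be the error operator of the first $m$ visits on $X_N$. Extend $v_m$ periodically and put $q_m=\|Z_m^*v_m\|\le1$. Since $\|v_{m+1}-v_m\|\le2\pi N/p$,

$$q_{m+1}\le(1-\lambda^{(m)})q_m+2\pi N/p,\qquad\|Z_m\|_F^2-\|Z_{m+1}\|_F^2\le2\lambda^{(m)}q_m^2,$$

where $\|\cdot\|_F$ is the Frobenius norm.

Define $t_0=p$ and $t_{m+1}=(1-\lambda^{(m)})t_m+1$. These numbers do not depend on $N$. By induction $q_m\le2\pi Nt_m/p$, and by telescoping $\sum_m\lambda^{(m)}t_m\le(K+1)p$. If $\|Z_{Kp}\|\le\frac12$, the squared Frobenius norm has dropped by at least $3N/4$, so

$$\frac34\le\frac2N\sum_m\lambda^{(m)}\min\{1,2\pi Nt_m/p\}^2.$$

Sum over the $L$ powers of two $N\le p$, using $\sum_NN^{-1}\min\{1,Nb\}^2\le4b$ for $b>0$. The result is $\frac34L\le16\pi(K+1)$. Since $K\ge1$, we obtain $K\gtrsim L$. ■

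## 7 Appendix: Some Results on Radon Transforms

Under the smoothness and determinant hypotheses of Condition 6, the operator (11) is a Fourier integral operator of order $-\frac12$ whose canonical relation is locally a graph. The next statement is therefore a case of Hörmander [7, Corollary 25.3.2].

**Theorem 10** *Under these hypotheses, $\|\mathcal Ru\|_{(q+1/2)}\lesssim\|u\|_{(q)}$ for each real $q$ and all $u\in H^q(R^2)$.*

The following is contained in Natterer [11, Theorem II.5.1].

**Theorem 11** *For functions $u$ supported in a fixed disk, $\|u\|$ is bounded by a constant times the $H^{1/2}$ norm of the Radon transform of $u$ on the cylinder of oriented lines.*

This is (12) for parallel beams. For fan beams, let the source travel around a circle that contains $\Omega$ in its interior. Take $\varphi$ to be the rescaled fan angle and $\psi=|\nabla_\xi\varphi|$, cut off outside a small neighborhood of $\Omega$. The ray through a fixed interior point turns with nonzero speed, which is the determinant condition. The map from $(t,y)$ to oriented lines is a diffeomorphism near the support of the data, so (12) again follows from Theorem 11.

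The last result is classical, see Logan and Shepp [9], Hamaker and Solmon [4] and Davison [2]. We include a proof in our normalization. Put $\nu=\alpha+1$, let $(\nu)_k$ be the rising factorial, and set

$$\sigma_k=\frac{(N-1)!}{(2\nu)_{N-1}}\cdot\frac{(\nu)_k}{k!}\cdot\frac{(\nu)_{N-1-k}}{(N-1-k)!},\qquad0\le k<N.\tag{26}$$

**Proposition 12** *In the model of Section 6, the rows of each view are orthonormal, so $P_j=A_j^*A_j$ is an orthogonal projection. The complexification of $X$ is an orthogonal sum of subspaces $X_N$, $1\le N\le p$, invariant under every $P_j$. In a suitable orthonormal basis of $X_N$, the operator $P_j$ projects onto $(\sqrt{\sigma_k}\,\omega^{-jk})_{0\le k<N}$.*

**Proof.** Identify $x=wu$ with $u\in L^2(w)$. Let $P_j$ denote $w$-weighted averaging along the chords $\langle\xi,\theta_j\rangle=y$. It is the orthogonal projection onto the functions of $y$. The odd moments along a chord vanish, and the moment of order $2m$ is a multiple of $(1-y^2)^m$. So $P_j$ maps polynomials to polynomials without raising the degree.

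The marginal of $w$ is proportional to the Gegenbauer weight $(1-y^2)^{\nu-1/2}$. The measurements of view $j$ are multiples of the values $P_ju(y_i)$. Gauss quadrature expresses $\|P_ju\|^2$ as a positively weighted sum of their squares. Since the range of $P_j$ in $X$ has dimension $p$, the normalized rows are an orthonormal basis of it.

Let $X_N$ consist of the polynomials of degree at most $N-1$ that are orthogonal to all polynomials of degree less than $N-1$. It has dimension $N$. Being self-adjoint, $P_j$ preserves $X_N$, and $P_jX_N$ is spanned by $g_j(\xi)=C^\nu_{N-1}(\langle\xi,\theta_j\rangle)$. Evaluating $P_jg_l$ at $\xi=\theta_j$, where the chord shrinks to a point, gives

$$\frac{\langle g_l,g_j\rangle}{\|g_j\|^2}=\frac{C^\nu_{N-1}(\cos\phi)}{C^\nu_{N-1}(1)}=\sum_k\sigma_ke^{\mathrm i(N-1-2k)\phi},\qquad\phi=\frac{\pi(l-j)}p.$$

The last equality is the Fourier expansion of the Gegenbauer polynomials, see Szegő [15, Section 4.9]. Thus, up to unimodular factors, the normalized $g_j$ have the same Gram matrix as the stated vectors. These vectors span $\mathbb C^N$ because $N\le p$, and this gives the required basis. ■
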